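# The Two Three-Point Conditions of the Symmetric Cone Proximal Multiplier Algorithm Give Different Rates

Claude

*Autonomous unpublished manuscript*

**Abstract -** *The symmetric cone proximal multiplier algorithm of Papa Quiroz et al. (2023) accepts distances satisfying either of two three-point conditions, (B1) and (B1′), which differ only in the order of the arguments. We ask whether this choice affects its speed. On bounded sets, every (B1′) distance is shown to be at most a multiple of the squared distance between Jordan square roots. As a consequence, every such distance gives linear convergence for linear, convex quadratic and related composite objectives, provided that the steps are admissible, the errors decay geometrically and the limit is strictly complementary. For every (B1) distance and linear objectives, the primal-dual error is not o(1/k), for almost every starting point and almost every cost at which the optimal value has a nonzero Hessian. On each nonpolyhedral symmetric cone, both results apply to a common open set of costs. We also obtain an explicit interior method based on the Fischer–Burmeister function.*

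**Keywords -** *Symmetric cone optimization, Proximal distances, Proximal multiplier method, Linear convergence, Lower bounds.*

## 1. Introduction

This work studies the rate of the symmetric cone proximal multiplier algorithm (SC-PMA) of [1]. Let $\mathbb V_1,\mathbb V_2$ be Euclidean Jordan algebras with cones of squares $\mathcal K_1,\mathcal K_2$. The algorithm solves

$$\min\{f(x)+g(z):\ \mathbb Ax+\mathbb Bz=b,\ x\in\mathcal K_1,\ z\in\mathcal K_2\},\tag{P}$$

where $f,g$ are closed proper convex functions, $\mathbb A,\mathbb B$ are linear and $b\in\mathbb R^m$. Linear, second-order cone and semidefinite programs are particular cases.

SC-PMA descends from the method of Chen and Teboulle [2] and its extension [3]. A proximal distance, in the spirit of Auslender and Teboulle [4], keeps the iterates inside the cones. Such distances were constructed by Pan and Chen [5] and by López and Papa Quiroz [6]. The analysis in [1] requires one of two inequalities, (B1) or (B1′). It treats them in parallel and gives no rate. We ask whether the two are really interchangeable.

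Pauwels [7] showed that the classical boundary conditions on Bregman distances fail on compact nonpolyhedral domains. Azizian et al. [8] obtained rates for Bregman methods on polyhedra. For methods that project onto the cone, linear convergence under strict complementarity was proved recently [9, 10, 11]. Ding and Yang [12] need only the existence of a strictly complementary solution, but their primal iterates may leave the cone. We know of no linear rate for an interior proximal distance method at the curved boundary of a cone, and of no lower bound there that holds for all Bregman kernels.

We prove one result of each kind, and each covers a whole class of distances.

- **Under (B1′), convergence is linear** if the objective has the composite form (A4) below, the steps are admissible, the errors decay geometrically and the limit is strictly complementary (Theorem 3.1). Neither uniqueness nor nondegeneracy is needed.
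- **Under (B1), the error is not $o(1/k)$** for almost every starting point and almost every linear cost at which the optimal value has a nonzero Hessian (Theorem 3.2).

The first result rests on the constant $\gamma'>0$ in (B1′), and it fails for $\gamma'=0$.

Section 2 determines the structure of the distances. Section 3 proves the two rate theorems. Section 4 gives an explicit method, problems covered by both theorems, and examples concerning the hypotheses.

## 2. Preliminaries

We write $\partial_\varepsilon F$ for the $\varepsilon$-subdifferential and

$$D_h(q,u)=h(q)-h(u)-\langle\nabla h(u),q-u\rangle.$$

The letter $C$ denotes a constant that may change from line to line. Besides Egorov's theorem, we use three classical results.

- *Hoffman* [13]: the distance to the solution set of a consistent system of linear equations and inequalities is at most $C$ times its violation, where $C$ depends only on the coefficient matrix.
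- *Brøndsted–Rockafellar* [14]: if $F$ is closed, proper and convex and $\chi\in\partial_\varepsilon F(u)$, there are $u'$ and $\chi'\in\partial F(u')$ with $\|u'-u\|,\|\chi'-\chi\|\le\sqrt\varepsilon$.
- *Steinhaus*: if a measurable set $\mathcal G\subset\mathbb R^n$ has positive measure, then $\mathcal G-\mathcal G$ is a neighborhood of $0$.

### 2.1. Euclidean Jordan Algebra

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$ and self-dual cone of squares $\mathcal K$. Put $L_ad=a\circ d$, and write $a\preceq d$ if $d-a\in\mathcal K$. The following facts are standard [15, 16].

**(J1)** The operator $L_a$ is self-adjoint, with spectrum in $[\lambda_{\min}(a),\lambda_{\max}(a)]$. Hence, for $S\in\mathcal K$ and $d\in\mathbb V$,

$$\|S\circ d\|^2\le\lambda_{\max}(S)\langle S,d^2\rangle.\tag{2.1}$$

**(J2)** The square root is continuous, order preserving and concave on $\mathcal K$.

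**(J3)** Let $\bar u,\bar S\in\mathcal K$ satisfy $\langle\bar u,\bar S\rangle=0$ and $\bar u+\bar S\in\operatorname{int}\mathcal K$. By the Peirce decomposition, $\mathcal U=\ker L_{\bar S}$ and $\mathcal S=\ker L_{\bar u}$ are orthogonal subalgebras. The point $\bar u$ is interior to $\mathcal K\cap\mathcal U$ in $\mathcal U$, and $\bar S$ is interior to $\mathcal K\cap\mathcal S$ in $\mathcal S$. Every $s$ interior to $\mathcal K\cap\mathcal U$ in $\mathcal U$ has $\ker L_s=\mathcal S$.

### 2.2. Proximal Distances

From [1, Definition 2.1] we need only the following properties on $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$: $H$ is finite and nonnegative, $H(v,v)=0$, and $H(\cdot,v)$ is convex and continuously differentiable. The two conditions require, for all $u,v,q\in\operatorname{int}\mathcal K$,

$$\langle\nabla_1H(u,v),q-u\rangle\le H(q,v)-H(q,u)-\gamma H(u,v),\tag{B1}$$

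$$\langle\nabla_1H(u,v),q-u\rangle\le H(v,q)-H(u,q)-\gamma'H(u,v),\tag{B1′}$$

with constants $\gamma,\gamma'\in(0,1]$.

The next auxiliary lemma is a discrete counterpart of the characterization of Hessian metrics in [17].

**Lemma 2.1.** *(i) Under (B1), $H(u,v)=D_h(u,v)$ for a convex $h\in C^1(\operatorname{int}\mathcal K)$.*

*(ii) Under (B1′), $H(u,v)=D_h(v,u)$ for a convex $h\in C^2(\operatorname{int}\mathcal K)$. For $H$ of this form, (B1′) is equivalent to the convexity of $\Phi_q=H(\cdot,q)-\gamma'h$ for every $q\in\operatorname{int}\mathcal K$.*

**Proof.** Put $D(q,v)=H(q,v)$ in case (i) and $D(q,v)=H(v,q)$ in case (ii). In both cases,

$$\langle\nabla_1H(u,v),q-u\rangle\le D(q,v)-D(q,u).$$

Fix $u,v$ and let $u_i=u+\frac iN(v-u)$ for $0\le i\le N$. Apply this inequality to $(u_i,u_{i+1})$ in both orders. We obtain affine functions $a_i,b_i$ with

$$a_i\le D(\cdot,u_{i+1})-D(\cdot,u_i)\le b_i,\qquad a_i(u_i)=b_i(u_{i+1})=0.$$

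Thus $\ell_i=b_i-a_i\ge0$ on $\operatorname{int}\mathcal K$.

Choose $\sigma>0$ with $q_+=v+\sigma(v-u)\in\operatorname{int}\mathcal K$. Since $b_i(u_i)=\ell_i(u_i)$ and $b_i(u_{i+1})=0$, we have $b_i(q_+)\le-\sigma N\ell_i(u_i)$. Summation gives

$$\sum_i\ell_i(u_i)\le \frac{D(q_+,u)}{\sigma N}.$$

Given an interior $q$, there is $\kappa>0$, independent of $i$ and $N$, with $u_i+\kappa(u_i-q)\in\operatorname{int}\mathcal K$. Hence $\ell_i(q)\le(1+1/\kappa)\ell_i(u_i)$, and $\sum_i\ell_i(q)\to0$ as $N\to\infty$. Therefore $D(\cdot,v)-D(\cdot,u)$ is the pointwise limit of the functions $\sum_ia_i$, so it is affine.

With $h=D(\cdot,e)$, it follows that

$$D(q,v)=h(q)-h(v)-\langle\xi(v),q-v\rangle$$

for some $\xi(v)$. Since $D\ge0$, the function $h$ is convex and $\xi(v)\in\partial h(v)$. In case (i), $h=H(\cdot,e)$ is $C^1$, which proves the claim.

In case (ii), the function $H(v,q)-H(v,q')=h(q)-h(q')-\langle\xi(v),q-q'\rangle$ is $C^1$ in $v$ for all $q,q'$. So $\xi$ is $C^1$, $\xi=\nabla h$, and $\nabla_1H(u,v)=\nabla^2h(u)(u-v)$. By symmetry of the Hessian, the right side of (B1′) minus its left side equals

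$$\Phi_q(v)-\Phi_q(u)-\langle\nabla\Phi_q(u),v-u\rangle.$$

This gives the equivalence. ∎

The Hessian of $h$ may blow up at the boundary. The next theorem shows that, under (B1′), it stays bounded once points of $\mathcal K$ are written as squares.

**Theorem 2.1.** *Assume (B1′). Then $h$ and $\nabla h$ extend continuously to $\mathcal K$, and $H$ extends continuously to $\mathcal K\times\mathcal K$. For every bounded $\mathcal B\subset\mathcal K$ there is $C$ such that*

$$\langle\nabla^2h(u)(u^{1/2}\circ d),\,u^{1/2}\circ d\rangle\le C\|d\|^2\qquad(u\in\mathcal B\cap\operatorname{int}\mathcal K,\ d\in\mathbb V),\tag{2.2}$$

$$H(u,v)\le C\|u^{1/2}-v^{1/2}\|^2\qquad(u,v\in\mathcal B).\tag{2.3}$$

**Proof.** Put $\alpha=1-\gamma'\in[0,1)$, and suppose first that $h$ is $C^3$. The convexity of $\Phi_q$ gives the inequality of quadratic forms

$$D^3h(v)[q-v,\cdot,\cdot]\le\alpha\nabla^2h(v)\qquad(v\in\operatorname{int}\mathcal K,\ q\in\mathcal K).\tag{2.4}$$

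Related inequalities appear in [18, 19].

Fix $R>0$, and let $\kappa$ bound $\|\nabla^2h(s^2+e)\|$ for $\|s\|\le R$. For such $s$ and $0<\tau\le1$, put $v_\tau=s^2+\tau e$. Taking $q=s^2$ in (2.4) shows that $\tau^\alpha\nabla^2h(v_\tau)$ is nondecreasing in $\tau$. Thus

$$\|\nabla^2h(v_\tau)\|\le\kappa\tau^{-\alpha}.\tag{2.5}$$

Now let $d^2\preceq e$ and $a=2s\circ d$. Then

$$v_\tau\pm\sqrt\tau\,a=(s\pm\sqrt\tau\,d)^2+\tau(e-d^2)\in\mathcal K.$$

By (2.4), the form $D^3h(v_\tau)[\sqrt\tau a,\cdot,\cdot]$ lies between $-\alpha\nabla^2h(v_\tau)$ and $\alpha\nabla^2h(v_\tau)$. We evaluate it at the pair $(e,a)$. For $N(\tau)=\langle\nabla^2h(v_\tau)a,a\rangle$, symmetry of the third derivative gives

$$\begin{aligned}|N'(\tau)|=|D^3h(v_\tau)[a,e,a]|&\le\alpha\tau^{-1/2}\langle\nabla^2h(v_\tau)e,e\rangle^{1/2}N(\tau)^{1/2}\\&\le\alpha\sqrt\kappa\,\|e\|\,\tau^{-(1+\alpha)/2}N(\tau)^{1/2}.\end{aligned}$$

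The power of $\tau$ is integrable at $0$ because $\gamma'>0$. Integrate the derivative of $\sqrt{N+\delta}$ over $[\tau,1]$ and let $\delta\downarrow0$. This gives

$$\sqrt{N(\tau)}\le\sqrt\kappa\,\big(\|a\|+\alpha\|e\|/\gamma'\big).$$

By homogeneity in $d$,

$$\langle\nabla^2h(s^2+\tau e)(s\circ d),s\circ d\rangle\le C\|d\|^2\qquad(\|s\|\le R,\ d\in\mathbb V,\ 0<\tau\le1).\tag{2.6}$$

For general $h\in C^2$, let $h_\delta(u)=\int h(u+\delta\zeta)\rho(\zeta)\,d\zeta$, where $\rho$ is a smooth probability density with compact support in $\operatorname{int}\mathcal K$. The function $D_{h_\delta}(q,\cdot)-\gamma'h_\delta$ is an average of the convex functions $\Phi_{q+\delta\zeta}(\cdot+\delta\zeta)$. So the argument applies to $h_\delta$, with $\kappa$ uniform in $\delta\le1$. Letting $\delta\downarrow0$ proves (2.5) and (2.6) for $h$. Letting $\tau\downarrow0$ in (2.6) gives (2.2).

For interior $u$,

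$$\nabla h(u)=\nabla h(u+e)-\int_0^1\nabla^2h(u+\tau e)e\,d\tau.$$

By (2.5) and dominated convergence, the right side is continuous on all of $\mathcal K$. This gives the extensions.

Finally, let $s=u^{1/2}$, $d=v^{1/2}-s$ and $\psi(t)=h((s+td)^2+\tau e)$. By (2.6) and the local boundedness of $\nabla h$, we have $\psi''\le C\|d\|^2$ on $[0,1]$, uniformly in $\tau$. Hence

$$H(u+\tau e,v+\tau e)=\psi(1)-\psi(0)-\psi'(0)-\langle\nabla h(u+\tau e),d^2\rangle\le C\|d\|^2.$$

Letting $\tau\downarrow0$ proves (2.3). ∎

Under (B1′), boundary values of $H$ will always mean those of this extension. The algorithm itself uses only interior values.

## 3. Methodology

### 3.1. The Problem

Set $\mathbb V=\mathbb V_1\times\mathbb V_2$, $\mathcal K=\mathcal K_1\times\mathcal K_2$ and $u=(x,z)$. Put $F(u)=f(x)+g(z)$ and $\mathbb Mu=\mathbb Ax+\mathbb Bz$. The Lagrangian of (P) is

$$\mathcal L(u,y)=F(u)+\langle y,\mathbb Mu-b\rangle,\qquad (u,y)\in\mathcal K\times\mathbb R^m.$$

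Its saddle points form a product set.

Given proximal distances $H_1,H_2$ and $\theta_1,\theta_2>0$, put $\|u\|_\theta^2=\theta_1\|x\|^2+\theta_2\|z\|^2$ and

$$H_\theta(u,u')=H_1(x,x')+H_2(z,z')+\tfrac12\|u-u'\|_\theta^2.$$

The quadratic term satisfies both three-point conditions with equality and constant $1$. So $H_\theta$ satisfies (B1), or (B1′), whenever $H_1$ and $H_2$ both do. From now on, $h$ denotes the kernel of $H_\theta$ given by Lemma 2.1.

### 3.2. Algorithm SC-PMA

In this notation the algorithm of [1] reads as follows, where $\varepsilon_k$ is the sum of the tolerances of the two blocks.

**Step 0:** Choose $w^0=(u^0,y^0)\in\operatorname{int}\mathcal K\times\mathbb R^m$.

**Step 1:** With $r^k=\mathbb Mu^k-b$, set $p^{k+1}=y^k+\lambda_kr^k$.

**Step 2:** Find $u^{k+1}\in\operatorname{int}\mathcal K$ and $\chi^{k+1}\in\partial_{\varepsilon_k}F(u^{k+1})$ such that

$$\lambda_kS^{k+1}+\nabla_1H_\theta(u^{k+1},u^k)=0,\qquad S^{k+1}:=\chi^{k+1}+\mathbb M^*p^{k+1}.\tag{3.1}$$

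**Step 3:** Set $y^{k+1}=y^k+\lambda_kr^{k+1}$ and $w^{k+1}=(u^{k+1},y^{k+1})$, and return to Step 1.

Our results concern any infinite sequence generated in this way.

### 3.3. Convergence Analysis under (B1′)

We make three assumptions, which hold in the setting of [1, Theorem 3.1].

**(A1)** $\mathcal L$ has a saddle point.

**(A2)** $0<\eta\le\lambda_k\le\bar\lambda$, where $\bar\lambda^2(\|\mathbb A\|^2/\theta_1+\|\mathbb B\|^2/\theta_2)<1$.

**(A3)** $\sum_k\varepsilon_k<\infty$.

For $w=(u,y)\in\mathcal K\times\mathbb R^m$, define $E_k(w)=H_\theta(u^k,u)+\frac12\|y^k-y\|^2$. Then

$$\|w^k-w\|^2\le CE_k(w).\tag{3.2}$$

The next proof follows [1, 2]. Theorem 2.1 makes the additional conditions (B3′)–(B5′) of [1] unnecessary.

**Proposition 3.1.** *Let $H_1,H_2$ satisfy (B1′), and assume (A1)–(A3). There is $\vartheta>0$ such that, for $w=(u,y)$ with $u\in\mathcal K\cap\operatorname{dom}F$,*

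$$\begin{aligned}E_{k+1}(w)&+\lambda_k\big[\mathcal L(u^{k+1},y)-\mathcal L(u,p^{k+1})\big]\\&+\tfrac12\lambda_k^2\|r^k\|^2+\vartheta\|u^{k+1}-u^k\|^2\le E_k(w)+\lambda_k\varepsilon_k.\end{aligned}\tag{3.3}$$

*Moreover, $w^k$ converges to a saddle point $\bar w=(\bar u,\bar y)$.*

**Proof.** Let $\Delta=u^{k+1}-u^k$. By continuity, (B1′) holds for all $q\in\mathcal K$. With (3.1) it gives

$$\lambda_k[\mathcal L(u^{k+1},p^{k+1})-\mathcal L(u,p^{k+1})]\le H_\theta(u^k,u)-H_\theta(u^{k+1},u)-\tfrac12\|\Delta\|_\theta^2+\lambda_k\varepsilon_k.$$

Steps 1 and 3 give

$$\begin{aligned}\lambda_k[\mathcal L(u^{k+1},y)-\mathcal L(u^{k+1},p^{k+1})]={}&\tfrac12\|y^k-y\|^2-\tfrac12\|y^{k+1}-y\|^2\\&-\tfrac12\lambda_k^2\|r^k\|^2+\tfrac12\lambda_k^2\|\mathbb M\Delta\|^2.\end{aligned}$$

Since $\|\mathbb M\Delta\|^2\le(\|\mathbb A\|^2/\theta_1+\|\mathbb B\|^2/\theta_2)\|\Delta\|_\theta^2$, adding the two relations proves (3.3).

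If $w$ is a saddle point, the bracket in (3.3) is nonnegative. Therefore $E_k(w)$ converges, $w^k$ is bounded, $r^k\to0$ and $w^{k+1}-w^k\to0$.

For any fixed $w$, uniform continuity of $H_\theta$ on bounded sets now gives $E_k(w)-E_{k+1}(w)\to0$. Let $\bar w$ be a cluster point. By (3.3) and lower semicontinuity, $\mathcal L(\bar u,y)\le\mathcal L(u,\bar y)$ for all $(u,y)$, so $\bar w$ is a saddle point. The convergent sequence $E_k(\bar w)$ has a subsequence tending to $0$, and (3.2) finishes the proof. ∎

For the rate we impose two conditions at the limit.

**(A4)** $F(u)=\varphi(\mathbb Tu)+\pi(u)$, where $\mathbb T$ is linear and $\pi$ is a maximum of finitely many affine functions. The function $\varphi$ is closed, proper and convex, and near $\mathbb T\bar u$ it is strongly convex with Lipschitz gradient.

**(A5)** (Strict complementarity.) For some $\bar\chi\in\partial F(\bar u)$, the slack $\bar S=\bar\chi+\mathbb M^*\bar y$ satisfies $\bar S\in\mathcal K$, $\langle\bar S,\bar u\rangle=0$ and $\bar u+\bar S\in\operatorname{int}\mathcal K$.

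Condition (A4) is of the type used by Luo and Tseng [20]. It covers linear and convex quadratic functions, and the support vector machine and sparse covariance objectives in [1].

Let $\mathcal U,\mathcal S$ be as in (J3), and put $G(u)=\mathcal L(u,\bar y)-\mathcal L(\bar u,\bar y)$. Error bounds under strict complementarity are known; see [10, 11]. We need one in terms of square roots.

**Lemma 3.1.** *Assume (A4) and (A5). There is $C$ such that the following hold for $u\in\mathcal K$ near $\bar u$, $p$ near $\bar y$ and small $\varepsilon\ge0$.*

*(i) For every $u^*\in\mathcal U$ near $\bar u$,*

$$\|u^{1/2}-(u^*)^{1/2}\|^2\le C\big(\|u-u^*\|^2+G(u)\big).$$

*(ii) If $\chi\in\partial_\varepsilon F(u)$ and $S=\chi+\mathbb M^*p$, there is a saddle point $(u^*,y^*)$ with $\|u^*-\bar u\|\le\|u-\bar u\|$ and*

$$\|u^{1/2}-(u^*)^{1/2}\|^2+\|p-y^*\|^2\le C\big(G(u)+\|\mathbb Mu-b\|^2+\|u^{1/2}\circ S\|^2+\varepsilon\big).$$

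**Proof.** Put $s=u^{1/2}$ and

$$\hat\pi(u)=\pi(u)-\pi(\bar u)-\langle\bar\chi-\mathbb T^*\nabla\varphi(\mathbb T\bar u),u-\bar u\rangle\ge0.$$

Then $G(u)=D_\varphi(\mathbb Tu,\mathbb T\bar u)+\hat\pi(u)+\langle\bar S,u\rangle$. By (A4), (2.1) and $u^2\preceq\lambda_{\max}(u)u$, for $u$ near $\bar u$ we have

$$\|\mathbb T(u-\bar u)\|^2+\hat\pi(u)^2+\|\bar S\circ s\|^2+\|\bar S\circ u\|^2\le CG(u).\tag{3.4}$$

(i) The root $s^*=(u^*)^{1/2}$ lies in $\mathcal U$, so

$$(s+s^*+\bar S)\circ(s-s^*)=u-u^*+\bar S\circ s.$$

The first factor is near $2\bar u^{1/2}+\bar S\in\operatorname{int}\mathcal K$. The claim follows from (J1) and (3.4).

(ii) *The primal point.* Let $u^*$ be the projection of $u$ onto the polyhedron

$$\{q:\ \mathbb Mq=b,\ \mathbb Tq=\mathbb T\bar u,\ \hat\pi(q)\le0,\ \bar S\circ q=0\},$$

which contains $\bar u$. Then $\|u^*-\bar u\|\le\|u-\bar u\|$, so $u^*\in\mathcal K$ by (J3). Since $u^*$ is feasible and $G(u^*)=0$, it is optimal. Hoffman's bound, (3.4) and part (i) give

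$$\|s-s^*\|^2\le C\big(G(u)+\|\mathbb Mu-b\|^2\big).\tag{3.5}$$

*The dual point.* The set $\partial F(\bar u)$ is a polytope. Hence

$$Y=\{y:\ \chi'+\mathbb M^*y\in\mathcal S\text{ for some }\chi'\in\partial F(\bar u)\}$$

is a polyhedron containing $\bar y$. Let $y^*$ be the projection of $p$ onto $Y$. It is near $\bar y$.

Apply Hoffman's bound to the defining system of $Y$, with $y=y^*$ fixed. We obtain a solution $\chi^*$ with $\|\chi^*-\bar\chi\|\le C\|y^*-\bar y\|$. Thus $\chi^*+\mathbb M^*y^*$ is a point of $\mathcal S$ near $\bar S$. By (J3), it belongs to $\mathcal K$ and is orthogonal to $\bar u$. So $(\bar u,y^*)$, and therefore $(u^*,y^*)$, is a saddle point.

*The dual estimate.* For $u'$ near $\bar u$ we have $\partial\pi(u')\subset\partial\pi(\bar u)$. The Brøndsted–Rockafellar theorem then gives

$$\operatorname{dist}(\chi,\partial F(\bar u))\le C\big(\|\mathbb T(u-\bar u)\|+\sqrt\varepsilon\big).$$

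In particular, $S$ is bounded. By (J3) and continuity, $L_{s^*}$ vanishes on $\mathcal S$ and is uniformly injective on $\mathcal S^\perp$. Hence

$$\operatorname{dist}(S,\mathcal S)\le C\|s^*\circ S\|\le C\big(\|s\circ S\|+\|s-s^*\|\big).$$

Hoffman's bound in the variables $(y,\chi')$ gives

$$\|p-y^*\|\le C\big(\operatorname{dist}(\chi,\partial F(\bar u))+\operatorname{dist}(S,\mathcal S)\big).$$

Combining these estimates with (3.4) and (3.5) proves (ii). ∎

**Theorem 3.1.** *Let $H_1,H_2$ be any proximal distances satisfying (B1′). Assume (A1), (A2) and $\varepsilon_k=O(\rho_0^k)$ for some $\rho_0\in(0,1)$. If (A4) and (A5) hold at the limit $\bar w$, there are $C>0$ and $\rho\in(0,1)$ such that*

$$\|w^k-\bar w\|\le C\rho^k\qquad\text{for all }k.$$

**Proof.** Write $E_k=E_k(\bar w)$, $G_k=G(u^k)$, $s^k=(u^k)^{1/2}$ and $\hat\varepsilon_k=\sum_{j\ge k}\varepsilon_j$. Put

$$R_k=G_{k-1}+G_k+\|r^{k-1}\|^2+\|r^k\|^2+\varepsilon_{k-1}.$$

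Throughout, $k$ is large.

*The complementarity residual.* By (3.1), $\lambda_{k-1}S^k=\nabla^2h(u^k)(u^{k-1}-u^k)$. Pair this identity with $s^k\circ d$, where $\|d\|=1$. The Cauchy–Schwarz inequality for $\nabla^2h(u^k)$ and (2.2) give

$$\|s^k\circ S^k\|^2\le C\langle S^k,u^{k-1}-u^k\rangle.$$

The $\varepsilon$-subgradient inequality gives

$$\langle S^k,u^{k-1}-u^k\rangle\le G_{k-1}-G_k+\varepsilon_{k-1}+\langle p^k-\bar y,r^{k-1}-r^k\rangle.$$

Since $p^k-y^k=\lambda_{k-1}(r^{k-1}-r^k)$ and $\|y^k-\bar y\|^2\le2E_k$, we obtain

$$\|s^k\circ S^k\|^2\le C\big(R_k+\sqrt{E_kR_k}\big).$$

*A nearby saddle point.* Apply Lemma 3.1(ii) to $(u^k,p^k,\chi^k)$, and then use (2.3). We obtain a saddle point $w^*$, depending on $k$, with

$$E_k(w^*)\le C\big(R_k+\sqrt{E_kR_k}\big).\tag{3.6}$$

*Passage to the limit point.* By (3.3), $E_j(w^*)\le E_k(w^*)+\bar\lambda\hat\varepsilon_k$ for all $j\ge k$. Use (3.2) at $j=k$ and as $j\to\infty$. The triangle inequality gives

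$$\|w^k-\bar w\|^2\le C\big(E_k(w^*)+\hat\varepsilon_k\big).$$

By (2.3) and Lemma 3.1(i) with $u^*=\bar u$, we also have $E_k\le C(\|w^k-\bar w\|^2+G_k)$. Combine these with (3.6) and absorb the square root by Young's inequality:

$$E_k\le C(R_k+\hat\varepsilon_k).\tag{3.7}$$

*Contraction.* For $w=\bar w$, the bracket in (3.3) equals $G_{k+1}$. Adding (3.3) at the indices $k-2,k-1,k$ gives

$$R_k\le C\big(E_{k-2}-E_{k+1}+\bar\lambda\hat\varepsilon_{k-2}\big)+\varepsilon_{k-1}.$$

Together with (3.7) and $E_{k+1}\le E_k+\bar\lambda\varepsilon_k$, this yields constants $C_1,C_2>0$ with

$$E_{k+1}\le\frac{C_1}{1+C_1}E_{k-2}+C_2\hat\varepsilon_{k-2}.$$

Since $\hat\varepsilon_k$ decays geometrically, so does $E_k$. The conclusion follows from (3.2). ∎

### 3.4. Convergence Analysis under (B1)

Now let $F(u)=\langle c,u\rangle$, so that $\chi^k=c$ whatever the tolerances. Fix $\mathbb M$ and $b$, and consider the concave function

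$$\operatorname{val}(c)=\inf\{\langle c,u\rangle:\ \mathbb Mu=b,\ u\in\mathcal K\}.$$

Let $\mathcal C$ be the set of costs $c$ such that $\operatorname{val}$ is finite near $c$ and has a second-order Taylor expansion at $c$ with nonzero Hessian. The set $\mathcal C$ is empty when the feasible set is a polyhedron.

**Theorem 3.2.** *Let $H_1,H_2$ be any proximal distances satisfying (B1). Fix $y^0$ and a sequence of steps with $0<\eta\le\lambda_k\le\bar\lambda$. For Lebesgue-almost every $(c,u^0)\in\mathcal C\times\operatorname{int}\mathcal K$, if $w^k$ converges to a saddle point $\bar w$, then*

$$\limsup_{k\to\infty}\sum_{j=k}^{2k}\|w^j-\bar w\|>0.$$

*In particular, the error is neither $o(1/k)$ nor summable.*

The proof compares two runs whose costs differ by $O(1/k)$. For about $k$ steps, a fixed difference in their starting points outweighs the difference in cost.

**Proof.** *Dual coordinates.* By Lemma 2.1(i), $H_\theta=D_h$, and $h$ is strongly convex. Extend $h$ by $+\infty$ outside $\operatorname{int}\mathcal K$. The gradient $\Psi$ of its conjugate is monotone and Lipschitz on $\mathbb V$, and $\Psi(\nabla h(u))=u$ for interior $u$. With $\xi=\nabla h(u^0)$, equation (3.1) gives

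$$u^j=\Psi(\xi-t_jc-\mathbb M^*P^j),\qquad t_j=\sum_{i<j}\lambda_i,\qquad P^j=\sum_{i<j}\lambda_ip^{i+1}.\tag{3.8}$$

Together with Steps 1 and 3, this defines $w^j$ as a continuous function of $(c,\xi)\in\mathbb V\times\mathbb V$.

Call $(c,\xi)\in\mathcal C\times\mathbb V$ *fast* if $w^j$ converges to a saddle point $\bar w$ and

$$\sigma_k:=\sum_{j=k}^{2k}\|w^j-\bar w\|\to0.$$

The Lipschitz map $(c,\xi)\mapsto(c,\Psi(\xi))$ preserves null sets. So it suffices to show that the measurable set of fast pairs is null. Suppose that it is not.

*Uniform bounds.* For $c\in\mathcal C$, the optimal point is $\bar u=\nabla\operatorname{val}(c)$. The Hessian of $\operatorname{val}$ at $c$ has a negative diagonal entry in a fixed orthonormal basis. By countable additivity and Egorov's theorem, there are a basis vector $a$, an integer $n$ and a set $\mathcal G$ of fast pairs, of positive measure, on which:

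- $\sigma_k\to0$ uniformly;
- $\|p^j\|\le n$ for all $j$;
- $\operatorname{val}(c+\tau a)\le\operatorname{val}(c)+\tau\langle a,\bar u\rangle-\tau^2/n$ for $0<\tau<1/n$.

By Steinhaus's theorem, there is $\beta\in(0,1/n)$ with $(\tau a,\beta a)\in\mathcal G-\mathcal G$ for all $\tau\in[0,\beta]$.

*Two runs.* For large $k$, put $T=2t_{2k}$ and $\tau=\beta/T$. Choose $(c,\xi),(c',\xi')\in\mathcal G$ with

$$c'=c+\tau a,\qquad\xi'=\xi+\beta a.$$

Primes refer to the second run. From $\langle c,\bar u'\rangle\ge\operatorname{val}(c)$ and $\langle c',\bar u'\rangle=\operatorname{val}(c')$ we get

$$\langle a,\bar u'-\bar u\rangle\le-\frac{\beta}{nT}.\tag{3.9}$$

Put $U^j=P'^j-P^j$ and $Z^j=(y'^j-\bar y')-(y^j-\bar y)$. Step 3 gives $\lambda_{j-1}\mathbb M(u'^j-u^j)=Z^j-Z^{j-1}$. Monotonicity of $\Psi$ in (3.8) therefore yields

$$0\le\beta\lambda_{j-1}\Big(1-\frac{t_j}T\Big)\langle a,u'^j-u^j\rangle-\langle U^j,Z^j-Z^{j-1}\rangle.\tag{3.10}$$

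Multiply (3.10) by $\omega_j=\min\{j-k,2k-j\}/k$ and sum over $k\le j\le2k$. In this range $\frac12\le1-t_j/T\le1$. Also $\sum_j\omega_j\ge k/5$ and $T\le4k\bar\lambda$. By (3.9), the first terms contribute at most

$$-\frac{\beta^2\eta}{40n\bar\lambda}+\beta\bar\lambda(\sigma_k+\sigma_k').$$

We have $\|U^{j+1}-U^j\|\le2n\bar\lambda$, $\|U^j\|\le4n\bar\lambda k$ and $|\omega_{j+1}-\omega_j|\le1/k$. After summation by parts, the second terms contribute

$$\sum_{j=k}^{2k-1}\langle\omega_{j+1}U^{j+1}-\omega_jU^j,Z^j\rangle\le6n\bar\lambda(\sigma_k+\sigma_k').$$

Since $\sigma_k\to0$ uniformly on $\mathcal G$, the total is negative for large $k$. This contradicts (3.10). ∎

## 4. Examples

### 4.1. An Explicit Method

Take $h(u)=\frac43\langle e,u^{3/2}\rangle$. Then $\nabla h(u)=2u^{1/2}$, $\nabla^2h(u)=L_{u^{1/2}}^{-1}$ and

$$H(u,v)=D_h(v,u)=h(v)+\tfrac12h(u)-2\langle u^{1/2},v\rangle.\tag{4.1}$$

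By (J2) and Lemma 2.1(ii), (B1′) holds with $\gamma'=\frac12$. So distances covered by Theorem 3.1 exist on every symmetric cone. Distances of this kind come from [5, 6].

Let $F=\langle c,\cdot\rangle$ and omit the quadratic regularization. Put $s^k=(u^k)^{1/2}$ and $d^k=\frac{\lambda_k}2(c+\mathbb M^*p^{k+1})$. Equation (3.1) becomes $(s^{k+1}+d^k)^2=u^k+(d^k)^2$, which is solved by

$$s^{k+1}=\big(u^k+(d^k)^2\big)^{1/2}-d^k,\qquad u^{k+1}=(s^{k+1})^2.\tag{4.2}$$

This $s^{k+1}$ is interior, because (J2) gives $s^{k+1}\succeq(\lambda_{\min}(u^k)e+(d^k)^2)^{1/2}-d^k$. The increment $s^{k+1}-s^k$ is exactly the Fischer–Burmeister function [21, 16] evaluated at $(s^k,d^k)$.

**Corollary 4.1.** *Let $F$ be linear and assume (A1). For each starting point there is $\bar\lambda>0$ such that Steps 1 and 3 with (4.2) converge to a saddle point whenever $0<\eta\le\lambda_k\le\bar\lambda$. The convergence is linear if the limit satisfies (A5).*

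**Proof.** Fix a saddle point $w^*$. By (4.1), the set

$$\Omega=\{(u,y):\ H(u,u^*)+\tfrac12\|y-y^*\|^2\le E_0(w^*)\}$$

is bounded. By (4.2), there is $R$ such that $u\preceq R^2e$ both on $\Omega$ and after one step from $\Omega$ with $\lambda_k\le1$. On this region $\nabla^2h\ge R^{-1}I$. Hence $w^k\in\Omega$ implies

$$\gamma'H(u^{k+1},u^k)\ge\frac{\|u^{k+1}-u^k\|^2}{4R}.$$

Choose $\bar\lambda\le1$ with $2R\bar\lambda^2\|\mathbb M\|^2<1$. This term then replaces $\frac12\|\Delta\|_\theta^2$ in the proof of (3.3), and $w^{k+1}\in\Omega$. By induction, (3.3) holds for all $k$.

Inequality (3.2) holds for bounded $u$, since $h$ is strongly convex on bounded sets. The regularization was used nowhere else in Proposition 3.1 or Theorem 3.1. ∎

### 4.2. Both Rates on the Same Problems

**Corollary 4.2.** *Let $\mathcal K$ be nonpolyhedral, and consider $\min\{\langle c,u\rangle:\langle e,u\rangle=1,\ u\in\mathcal K\}$. There is a nonempty open set $\mathcal O$ of costs such that, for any fixed $y^0$ and steps satisfying (A2):*

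*(i) with any (B1′) distances, SC-PMA converges linearly for every $(c,u^0)\in\mathcal O\times\operatorname{int}\mathcal K$;*

*(ii) with any (B1) distances, the distance to the unique saddle point is not $o(1/k)$ for almost every such pair.*

**Proof.** Some simple ideal of $\mathbb V$ has rank at least two. Let $\mathcal O$ consist of the costs whose smallest eigenvalue $\mu_1$ is simple and has its idempotent $e_1$ in that ideal.

The unique saddle point is $\bar u=e_1/\langle e,e_1\rangle$, $\bar y=-\mu_1$. The slack $\bar S=c-\mu_1e$ satisfies (A5), so Theorem 3.1 gives (i).

The function $\operatorname{val}=\lambda_{\min}$ is smooth on $\mathcal O$. Take another idempotent $e_2$ of a Jordan frame of $c$ in the same ideal, with eigenvalue $\mu_2$. By [15, Chapter IV], their joint Peirce space contains an element $a$ with $a^2=e_1+e_2$. For small $\tau$,

$$\operatorname{val}(c+\tau a)=\tfrac12(\mu_1+\mu_2)-\sqrt{\tfrac14(\mu_2-\mu_1)^2+\tau^2}.$$

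Thus $\mathcal O\subset\mathcal C$, and Theorem 3.2 gives (ii). ∎

### 4.3. The Hypotheses of Theorem 3.1

Both examples have a single block.

**Example 1 (the constant $\gamma'$ must be positive).** On $2\times2$ symmetric matrices, take $H(u,v)=D_{h_0}(v,u)$ with $h_0(u)=\operatorname{tr}(u\log u-u)$. This is the matrix form of Eggermont's distance [22]. The logarithm is operator concave, so (B1′) holds with $\gamma'=0$.

Minimize $\langle c,u\rangle$ subject to $\operatorname{tr}u=1$, where $c=\operatorname{diag}(0,1)$. The solution $\operatorname{diag}(1,0)$ is strictly complementary. Start from a nondiagonal $u^0$. By (3.1), a diagonal $u^{k+1}$ would force a diagonal $u^k$, so no iterate is diagonal.

Suppose that $u^k$ converges to the solution. For large $k$, let $\mu_k>\nu_k$ be its eigenvalues, and let $\phi_k\ne0$ be the angle of its leading eigenvector, with $\phi_k\to0$. In the eigenbasis of $u^{k+1}$, the off-diagonal entry of (3.1) reads

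$$\Big(\theta+\frac{\log\mu_{k+1}-\log\nu_{k+1}}{\mu_{k+1}-\nu_{k+1}}\Big)(\mu_k-\nu_k)\sin2(\phi_k-\phi_{k+1})=\lambda_k\sin2\phi_{k+1}.$$

The first factor tends to infinity and $\mu_k-\nu_k\to1$. Hence $\phi_k/\phi_{k+1}\to1$, and convergence is not linear.

**Example 2 (strict complementarity cannot be dropped).** Minimize $u^2/2$ on $\mathbb R_+$, with $\mathbb M=0$, $b=0$ and the regularized distance (4.1). Exact steps satisfy

$$\big(\theta+(u^{k+1})^{-1/2}\big)(u^k-u^{k+1})=\lambda_ku^{k+1}.$$

Since $u^k\to0$, we get $u^k/u^{k+1}\to1$.

## 5. Conclusion

Conditions (B1) and (B1′) are not interchangeable on nonpolyhedral symmetric cones. Under the hypotheses of Theorem 3.1, every (B1′) distance gives a linear rate with strictly interior iterates. For linear costs at which the optimal value has a nonzero Hessian, no (B1) distance gives an error $o(1/k)$, outside a null set of costs and starting points.

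Our linear rate assumes strict complementarity at the limit, as in [9]. We have not determined whether a suitable (B1′) distance needs only the existence of a strictly complementary solution, as the method of [12] does. The practical performance of (4.2) also remains to be tested.

## References

[1] E. A. Papa Quiroz, M. A. Cano Lengua, J. C. Lopez Luis, and R. Ichpas Tapia, "A Symmetric Cone Proximal Multiplier Algorithm," *International Journal of Engineering Trends and Technology*, vol. 71, no. 1, pp. 257-270, 2023.

[2] G. Chen, and M. Teboulle, "A Proximal-Based Decomposition Method for Convex Minimization Problems," *Mathematical Programming*, vol. 64, pp. 81-101, 1994.

[3] O. Sarmiento, E. A. Papa Quiroz, and P. R. Oliveira, "A Proximal Multiplier Method for Separable Convex Minimization," *Optimization*, vol. 65, pp. 501-537, 2016.

[4] A. Auslender, and M. Teboulle, "Interior Gradient and Proximal Methods for Convex and Conic Optimization," *SIAM Journal on Optimization*, vol. 16, pp. 697-725, 2006.

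[5] S. Pan, and J.-S. Chen, "A Class of Interior Proximal-Like Algorithms for Convex Second-Order Cone Programming," *SIAM Journal on Optimization*, vol. 19, pp. 883-910, 2008.

[6] J. López, and E. A. Papa Quiroz, "Construction of Proximal Distances over Symmetric Cones," *Optimization*, vol. 66, pp. 1301-1321, 2017.

[7] E. Pauwels, "On the Nature of Bregman Functions," arXiv:2302.02689, 2023.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "On the Rate of Convergence of Bregman Proximal Methods in Constrained Variational Inequalities," arXiv:2211.08043, 2022.

[9] X. Jiang, "Local Linear Convergence of the Primal-Dual Hybrid Gradient Algorithm for Semidefinite Programming," arXiv:2607.08035, 2026.

[10] L. Ding, H. Lu, and J. Yang, "On the Local Linear Convergence of Operator Splitting Methods for Conic Programming," arXiv:2608.16054, 2026.

[11] H. Li, Y. Huang, H. Liu, D. Ge, and Y. Ye, "GPU-Accelerated Conic Quadratic Programming with Local Linear Convergence under Strict Complementarity," arXiv:2608.09159, 2026.

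[12] L. Ding, and J. Yang, "A Triangular Log-Det PDHG for Semidefinite Programming: Complementarity Selection and Global Linear Convergence," arXiv:2611.03638, 2026.

[13] A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263-265, 1952.

[14] A. Brøndsted, and R. T. Rockafellar, "On the Subdifferentiability of Convex Functions," *Proceedings of the American Mathematical Society*, vol. 16, pp. 605-611, 1965.

[15] J. Faraut, and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[16] M. S. Gowda, R. Sznajder, and J. Tao, "Some P-Properties for Linear Transformations on Euclidean Jordan Algebras," *Linear Algebra and Its Applications*, vol. 393, pp. 203-232, 2004.

[17] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian Gradient Flows in Convex Programming," *SIAM Journal on Control and Optimization*, vol. 43, pp. 477-501, 2004.

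[18] H. H. Bauschke, and J. M. Borwein, "Joint and Separate Convexity of the Bregman Distance," *Studies in Computational Mathematics*, vol. 8, pp. 23-36, 2001.

[19] Yu. Nesterov, and L. Tunçel, "Local Superlinear Convergence of Polynomial-Time Interior-Point Methods for Hyperbolicity Cone Optimization Problems," *SIAM Journal on Optimization*, vol. 26, pp. 139-170, 2016.

[20] Z.-Q. Luo, and P. Tseng, "On the Linear Convergence of Descent Methods for Convex Essentially Smooth Minimization," *SIAM Journal on Control and Optimization*, vol. 30, pp. 408-425, 1992.

[21] A. Fischer, "A Special Newton-Type Optimization Method," *Optimization*, vol. 24, pp. 269-284, 1992.

[22] P. P. B. Eggermont, "Multiplicative Iterative Algorithms for Convex Programming," *Linear Algebra and Its Applications*, vol. 130, pp. 25-42, 1990.
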